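# An Approximation Scheme for Dynamic Appointment Scheduling under Patient Preference, Cancellations and No-Shows

Claude

*Autonomous unpublished manuscript*

## Abstract

A clinic that takes appointments online must decide every day which future days to offer. Feldman, Liu, Topaloglu and Ziya formulate this decision as an average-profit Markov decision process with multinomial logit choice, cancellations, no-shows and overtime. Its state space is exponential in the length of the scheduling window, and their performance guarantee approaches optimality only as the clinic grows. We give an efficient polynomial-time approximation scheme for this process. We assume that cancellations and no-shows do not become less likely with delay, that the overtime cost rate is at most $\kappa$, and that the preference weight of a later day, capped at one, is at most $\kappa$ times that of any earlier day. In time $f(\kappa,\epsilon)$ times a polynomial in the input size, we compute a policy that loses at most $\epsilon$ per appointment request against the optimal state-dependent policy. If every booking is also attended with probability at least $1/\kappa$, we obtain a $1-\epsilon$ fraction of the optimal profit. Demand, capacity and window length are unrestricted. The function $f$ is extremely large, so the result establishes approximability and does not give a practical algorithm.

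## 1 Introduction

Offering patients more appointment days attracts more bookings. It also diverts patients to distant days, where they are more likely to cancel, and it makes the daily load harder to control. Feldman et al. (2014) capture this tradeoff in a rolling-horizon model. Each day, the clinic observes its schedule and chooses which days to offer, and patients choose among these days according to a multinomial logit model.

Because the resulting dynamic program is too large to solve, they study static policies, which ignore the schedule, and a heuristic that applies one step of policy improvement. Their guarantee for static policies tends to one as volume grows, but it is about 62% in their example of a small clinic. In their experiments, the heuristic earns up to about 11% more than the best static policy. State information therefore matters, and the question left open is whether one can efficiently compute a policy that extracts nearly all of its value.

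We answer this question affirmatively under three assumptions. Cancellations and no-shows do not become less likely with delay. The overtime cost rate is bounded. Later days are not much more attractive than earlier ones, in a sense that allows all decreasing weights and all weights bounded away from zero. Theorem 1 then gives a policy that loses at most $\epsilon$ per request. If attendance probabilities are bounded away from zero, it gives a $(1-\epsilon)$-optimal policy. The degree of the polynomial in the running time does not depend on $\epsilon$.

The difficult case is a small clinic with a long window. Each day then receives few bookings, so its randomness does not average out. Many days compete for the same requests, and their weights may be individually negligible but collectively important.

Our approach has three parts. First, we show that only a bounded total preference weight needs to be offered. An earlier part of the window can reproduce the bookings made at long lead times by repeatedly booking, waiting for cancellations and refilling. Second, we divide the calendar into blocks of bounded length. Each block runs its own state-dependent plan, and blocks exchange demand through a flow network. An entropy argument shows that the optimal policy gains little by coordinating blocks in any other way. Third, we choose the plans. This is a nonconvex problem whose interactions can span many time scales. We solve it by approximating the interactions with a hierarchy of bounded depth.

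Section 2 discusses earlier work, and Section 3 states the model and the main result. Section 4 introduces blocks and plans. Section 5 shortens the window, Section 6 develops the approximation scheme, and Section 7 concludes.

## 2 Literature Review

The closest work is Feldman et al. (2014), whose model we adopt. It builds on Liu et al. (2010), where patients accept the day assigned to them. Truong (2015) solves a multi-day scheduling problem exactly when patients take the earliest appointment offered. Liu et al. (2019) optimize the slots offered within a day, and Liu (2016) optimizes the window length in a queueing model. Wang et al. (2018) and Gallego et al. (2015) give finite-horizon policies for heterogeneous patients that earn half of an offline benchmark, up to the error in solving a linear program. None of these results gives a near-optimal policy for a small clinic in the model studied here.

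A second line of work approximates the optimal online policy directly. Anari et al. (2019) and Segev and Singla (2021) give approximation schemes for Bayesian selection and probing problems. AmaniHamedani et al. (2025) give schemes for stationary matching with a constant number of queues or in fixed dimension. Like Anari et al., they treat part of the system exactly and the rest in expectation, and we follow this general idea. In our problem, the number of interacting days is unbounded, and the part treated in expectation is not a linear program. Some structure is needed for results of this type, since general online matching problems are hard to approximate; see Papadimitriou et al. (2021) and Yan and Varma (2026).

We borrow several tools. Our matrix approximation extends the energy argument of Frieze and Kannan (1999) to many scales. It uses the algorithm of Alon and Naor (2006) and a dyadic dissection in the spirit of Arora (1998). Conditioning on a statistic of low entropy is an idea familiar from Raz (1998) and Raghavendra and Tan (2012). Jackson and Lacker (2023) compare distributed and full-information control for convex diffusion problems by different methods.

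## 3 Model Primitives

We distinguish the *period* $t$ in which a request is made from the *day* $d$ for which it is booked, although both run over the same calendar. A *pair* $(t,d)$ has lead time $d-t\in\{0,\ldots,\tau\}$. The number of requests in a period is Poisson with mean $\lambda$. A patient who is offered the set $S$ of lead times books $j\in S$ with probability $v_j/(1+\sum_{k\in S}v_k)$, where $v_j>0$.

At the start of a period, the clinic chooses a distribution over offer sets, from which each patient's set is drawn independently. The numbers of bookings for the pairs $(t,d)$ are then independent Poisson variables. We call their means $a_{td}$ *intensities*. By the proof of Proposition 1 in Feldman et al. (2014), the attainable intensities are exactly those satisfying

$$0\le a_{td}\le v_{d-t}\Big(\lambda-\sum_{d'}a_{td'}\Big)\quad\text{for all } d, \tag{1}$$

and a corresponding offer distribution is obtained by sorting. The set defined by (1) is convex and closed under decreasing the intensities.

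An active booking with lead time $j$ survives the $i$th period after it is made with probability $r_{ij}$, for $i=0,\ldots,j$, independently of everything else. Cancellations are observed at the end of each period. The booking is *retained* with probability $\bar r_j=\prod_{i\le j}r_{ij}$. A retained patient attends with probability $s_j$, and we set $\bar s_j=\bar r_js_j$. Each attending patient pays one. If $X_d$ bookings are retained for day $d$, the clinic pays $\theta[X_d-C]^+$, where $\theta\ge0$ and $C$ is a positive integer. The expected profit of day $d$ is

$$\mathbb E\Big\{\sum_t\bar s_{d-t}a_{td}-\theta[X_d-C]^+\Big\}=\mathbb E\Big\{\sum_t(\bar s_{d-t}-\theta\bar r_{d-t})a_{td}+\theta\min\{X_d,C\}\Big\}. \tag{2}$$

Policies may randomize and use the entire history. Let $V^\pi$ be the long-run average expected profit per day of policy $\pi$, starting from an empty schedule, and let $V^*=\sup_\pi V^\pi$. For a parameter $\kappa\ge1$, we assume the following.

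- **(A1)** Both $r_{ij}$, for fixed $i$, and $s_j$ are nonincreasing in $j$.
- **(A2)** $\min\{v_j,1\}\le\kappa v_i$ whenever $i<j$.
- **(A3)** $\theta\le\kappa$.

Feldman et al. also assume the condition on $r_{ij}$. Assumption (A1) makes $\bar r_j$ and $\bar s_j$ nonincreasing. The weights, cost rates and attendance probabilities in all of their test problems satisfy (A2), (A3) and $\bar s_\tau\ge1/\kappa$ with $\kappa=2.5$. In running times, we count arithmetic operations, exponentials and random draws as single steps.

**Theorem 1.** *There is a computable function $f$ with the following property. Given $\epsilon\in(0,1)$ and an instance satisfying (A1)–(A3), one can compute, in time $f(\kappa,\epsilon)$ times a polynomial in the input size,*

*(a) a policy $\pi$ with $V^\pi\ge V^*-\epsilon\lambda$;*

*(b) if also $\bar s_\tau\ge1/\kappa$, a policy $\pi$ with $V^\pi\ge(1-\epsilon)V^*$.*

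*The expected time to execute either policy on a day satisfies the same bound.*

For a positive integer $K$, call an instance *$K$-small* if $\lambda,C\le K$ and (A1)–(A3) hold with $\kappa=K$. The window of such an instance can be arbitrarily long. Appendix A.3 derives Theorem 1 from the next proposition, which occupies the rest of the main text.

**Proposition 2.** *For a $K$-small instance, one can compute a policy $\pi$ and a number $\hat V$ with $V^*-\epsilon\le\hat V\le V^\pi$, in time $f(K,\epsilon)$ times a polynomial in the input size.*

In Sections 4–6, the instance is $K$-small, $1/\epsilon$ is an integer, and the constants in $O(\cdot)$ depend only on $K$. It suffices to obtain an error of $O(\epsilon)$.

A *season* consists of $T$ consecutive days, and a season policy uses only pairs whose period and day both lie in the season. Let $V_T$ be the optimal expected total profit of a season. The next lemma holds for every instance.

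**Lemma 3.** *(a) Suppose that a rule generates nonanticipative intensities $a$, and that $a'\le a$ is nonanticipative and satisfies (1). Some policy uses $a'$ and loses at most $\mathbb E\sum\bar s_{d-t}(a_{td}-a'_{td})$ relative to this rule.*

*(b) $V_T/T\le V^*\le(V_T+\lambda\tau)/T$.*

*Proof.* For (a), simulate fictitious bookings with intensity $a-a'$, and show the rule both the real and the fictitious bookings. Real overtime is at most the overtime that the rule sees. For (b), repeating a season policy gives the first inequality. For the second, cut time into seasons and use (a) to remove the pairs that cross a boundary. This loses at most $\lambda\tau$ per season. □

We refer to an application of Lemma 3(a) as *discarding*.

## 4 Block Model

In this section, we describe how a block of days can be controlled on its own and how such controls can be combined.

### 4.1 Local Rules and Plans

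Divide a season into *blocks* of $B$ consecutive days. Within one block, number the days and periods $0,\ldots,B-1$. A pair whose day lies in the block is *inner* if $t\ge0$ and *outer* if $t<0$. The *reserve* $b_t\ge0$ of a period in the block is the total intensity that it sets aside for later blocks. The inner intensities and the reserve must satisfy

$$w_t:=\lambda-b_t-\sum_{d=t}^{B-1}a_{td}\ge0,\qquad 0\le a_{td}\le v_{d-t}w_t. \tag{3}$$

The *local history* of a block records the intensities of its inner and outer pairs, its reserves, and its bookings and cancellations. A *local rule* chooses these intensities and reserves from the local history, possibly at random. It must satisfy (3), and $a_{td}\le\lambda v_{d-t}$ on outer pairs.

Any season policy induces a local rule for a given block, obtained by drawing each action from its conditional law given the local history. This rule reproduces the law of the local history, because the transition law of the block's bookings and cancellations depends only on that history. The same construction applies to a block chosen uniformly at random.

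Plans are coarser than local rules. A *design* specifies the following objects.

- The periods $-\tau,\ldots,B-1$ are partitioned into intervals called *stages*. Each period $t\ge0$ is a stage by itself.
- There are disjoint *classes* of outer pairs. The pairs in a class share a day and a stage.
- Each class $p$ has a nominal revenue $\hat s_p\ge0$ that is at most $\bar s_{d-t}$ for every pair in the class.
- Each class has a nominal cancellation probability $\hat h_{pk}$ for every stage $k$ from its own stage onward. For every pair in the class, $\hat h_{pk}$ is at most the true probability that an active booking cancels in stage $k$.

A *plan* $\gamma$ operates one block in isolation. At the start of a stage before period 0, it places an *order* $y_p\in[0,K]$ for each class in that stage. It receives $\mathsf{Pois}(y_p)$ bookings, which have the nominal revenue and cancellation probabilities. In each period $t\ge0$, it chooses inner intensities and a reserve subject to (3), and inner bookings behave as in the original model. After each stage, it observes the numbers of bookings and cancellations in every class and inner pair. A plan may randomize.

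We write $R(\gamma)$ for the plan's expected profit. Its *interface* is the random vector $Z=((y_p)_p,(b_t,w_t)_t)$. We use the same notation for a local rule, where $y_p$ is the total intensity that the rule uses on class $p$.

### 4.2 Assembling Plans

Assign a plan $\gamma_n$ to each of the $N$ blocks in a season. Index all orders by $q=(n,p)$ and all periods by their calendar time $t$. Let $v_{tq}=v_{d-t}$ if the class of $q$ contains a pair $(t,d)$, and let $v_{tq}=0$ otherwise. The next lemma shows that the plans can be run together without errors propagating between blocks.

**Lemma 4.** *Let $x_{tq}$ be a function of $(b_t,w_t,y_q)$ with $0\le x_{tq}\le v_{tq}w_t$. There is a season policy with expected profit at least*

$$\sum_nR(\gamma_n)-\sum_q\mathbb E\Big[y_q-\sum_tx_{tq}\Big]^+-\sum_t\mathbb E\Big[\sum_qx_{tq}-b_t\Big]^+, \tag{4}$$

*where the expectations are computed with independent interfaces.*

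*Proof.* Each block runs its plan on a shadow schedule. In period $t$, use the inner intensities chosen by the block that contains $t$. Scale down the numbers $x_{tq}$, if necessary, so that their sum is at most $b_t$. Then cap each one at the undelivered part of order $q$, and use it as the intensity of the corresponding pair. By (3), these intensities satisfy (1).

At the end of a stage, add fictitious bookings whose Poisson mean is the undelivered part of each order. These cancel with the nominal probabilities. Stages before the season are entirely fictitious. Suppose that a real outer booking cancels in a stage where its true and nominal probabilities are $h$ and $\hat h$. Record the cancellation with probability $\hat h/h$. Otherwise keep the booking through this stage, and treat it as fictitious afterward. The plan sees only the resulting counts. Every outer booking in the shadow schedule now has the nominal lifetime distribution.

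We claim that the shadow histories are independent and have the laws of the isolated plans. Fix a bounded function $\phi_n$ of the shadow history of each block $n$. Let $\Phi_n(t)$ be its expectation given the full state of block $n$ at time $t$, computed as if all remaining orders were filled with fictitious bookings. Delivering real intensity replaces part of a fictitious Poisson batch by bookings with the same shadow law. Thus $\Phi_n(t+1)$ has conditional mean $\Phi_n(t)$, whatever is delivered. Given the global past and the current intensities, different blocks evolve independently. Hence $\prod_n\Phi_n(t)$ is a martingale, which proves the claim.

Every retained real booking appears in the shadow schedule, so real overtime is at most shadow overtime. Expected real revenue is at least expected shadow revenue minus the expected undelivered intensity. The last two sums in (4) bound that intensity. □

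## 5 Shortening the Scheduling Window

Define

$$g_j=\min\{1,v_0,\ldots,v_j\},\qquad G(j)=\sum_{i=0}^jg_i,$$

with $g_j=0$ for $j>\tau$. The sequence $g$ is nonincreasing, so $G(mk)\le mG(k)$ for positive integers $m$. By (A2), $\min\{v_j,1\}\le Kg_j$. The next proposition shows that a bounded total weight is enough.

**Proposition 5.** *There is a computable integer $W=W(K,\epsilon)$ such that restricting the window to the lead times $j$ with $G(j)\le W$ reduces $V^*$ by $O(\epsilon)$.*

*Proof.* Choose positive integers $I$, $\Omega$ and $\Theta$, in this order, so that

$$K\,\mathbb P\{\mathsf{Pois}(I\epsilon^2)<K\}\le\epsilon^2,\qquad (I+2)\frac{K^2}{\epsilon}\sqrt{\frac{I+1}{\Omega}}\le\epsilon,\qquad \frac{\epsilon\Theta}{2}-2\ge(I+1)(\Omega+2). \tag{5}$$

Let $J=(K+1)/\epsilon$ and $W=\Theta^{J+1}+1$. We may assume that $G(\tau)>W$. For $i\le J+1$, let $k_i$ be the least index with $G(k_i)\ge\Theta^i$. Then $G(k_i)\le\Theta^i+1\le W$.

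*Finding a range of similar lead times.* Take an optimal season policy, where $T$ is a large multiple of all the numbers $k_i/\epsilon$. Let $\rho_j$ be its average intensity per period at lead time $j$. The quantities

$$\bar r_{k_i}-\bar r_{k_{i+1}}+\sum_{k_i<j\le k_{i+1}}\rho_j,\qquad i=1,\ldots,J,$$

sum to at most $K+1$. One of them is therefore at most $\epsilon$. Write $k=k_i$ and $k'=k_{i+1}$ for this index. If $\bar r_k\le\epsilon$, discarding all lead times above $k$ loses at most $K\epsilon$ per day, and we are done. Assume that $\bar r_k>\epsilon$, and set $B=k/\epsilon$. Then $G(k')\ge(\epsilon\Theta/2)G(B)$, and in particular $k'>B$.

Discard the lead times in $(k,k']$ and the pairs with lead time at most $k$ that cross a block boundary. Multiply the remaining intensities by $1-\epsilon$. The loss is $O(\epsilon)$ per day. Let $\sigma$ be the local rule induced for a uniformly random block. It uses inner pairs with lead times at most $k$ and outer pairs with lead times above $k'$. It also has $w_t\ge\epsilon\lambda$.

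Let $Q_d$ count its retained outer bookings for day $d$, and define

$$\bar Q=\mathbb E\sum_dQ_d,\qquad \bar b=\mathbb E\sum_tb_t.$$

Over the season, total reserves equal total outer intensity. Hence $\bar Q\le\bar r_{k'}\bar b$, and the outer revenue of $\sigma$ is at most $s_{k'}\bar Q$.

*Constructing a design.* For each $m\ge1$ with $(m+1)B\le k'$, give the $m$th preceding block the weight $u_m=Bg_{(m+1)B}/G(B)$. Monotonicity of $g$ gives

$$u_m\le1,\qquad \sum_mu_m\ge\frac{G(k')-G(2B-1)}{G(B)}\ge(I+1)(\Omega+2).$$

We can therefore form $I+1$ stages. Each consists of a run of consecutive blocks with total weight in $[\Omega,\Omega+1]$, followed in time by one idle block. For each stage and day, the pairs whose periods lie in the run form a class. The remaining negative periods contain no classes.

All pairs in these classes have lead times in $(k,k']$. Because of the idle block, their bookings pass through ages $0,\ldots,k$ within their own stage. By (A1), we may use nominal revenue $\bar s_{k'}$ and nominal cancellation probability $1-\bar r_k$ in that stage. Later nominal cancellation probabilities are zero.

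*Constructing a plan.* At the outset, the plan simulates $\sigma$ over all negative periods and draws the lifetimes of the simulated bookings. It thus knows every $Q_d$. In periods $t\ge0$, it follows $\sigma$, revealing the simulated cancellations at their proper times.

The plan replaces the simulated bookings as follows. Let $Q'_d=\min\{Q_d,C\}$. In each of the first $I$ stages, it orders $\epsilon$ for day $d$ if fewer than $Q'_d$ ordered bookings have survived so far. In the last stage, it orders the constant amount

$$\frac{\mathbb E\sum_d[Q_d-C]^+}{\bar r_kB}\le\lambda$$

for every day.

Let $Y_d$ be the number of survivors from the first $I$ stages. Each order of size $\epsilon$ yields $\mathsf{Pois}(\epsilon\bar r_k)$ survivors. Memorylessness of a Poisson process gives $\mathbb E[Y_d-Q'_d]^+\le\epsilon\bar r_k$. The first condition in (5) gives $\mathbb E[Q'_d-Y_d]^+\le\epsilon\bar r_k$. The expected total order $\bar y$ therefore satisfies

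$$|\bar y-\bar Q/\bar r_k|\le\epsilon B,\qquad \bar y\le\bar b+\epsilon B.$$

The revenue lost relative to $\sigma$ is at most

$$s_{k'}\bar Q-\bar s_{k'}\bar y\le(\bar r_k-\bar r_{k'})\bar b+\epsilon B=O(\epsilon B).$$

To compare overtime, use the identity $[Q_d+n-C]^+=[Q_d-C]^++[Q'_d+n-C]^+$ for $n\ge0$. The last stage adds $\mathbb E\sum_d[Q_d-C]^+$ retained bookings in expectation. Thus expected overtime increases by at most $\epsilon B$, and the plan earns $R(\sigma)-O(\epsilon B)$.

*Assembling copies.* Use this plan in every block of a long season. Let $c_m$ be $u_m$ divided by the total weight of its run. If $(t,d)$ belongs to the class of order $q$ and $t$ lies in the $m$th preceding block, set

$$x_{tq}=\frac{y_qc_mb_t}{\bar b+\epsilon B}.$$

Since $G(B)\ge1$, we have $c_m\le\min\{1,Bv_{d-t}\}/\Omega$. Also $\Omega\ge K/\epsilon^2$. Hence $x_{tq}\le\epsilon\lambda v_{d-t}\le v_{d-t}w_t$, as Lemma 4 requires.

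Ignore the first $\lceil k'/B\rceil$ blocks, which do not affect the long-run average. Conditional on the block of $q$, the mean of $\sum_tx_{tq}$ is $y_q\bar b/(\bar b+\epsilon B)$. The resulting expected deficiency is at most $\epsilon B$ per block. Conditional on the block of $t$, the mean of $\sum_qx_{tq}$ is at most $b_t\bar y/(\bar b+\epsilon B)\le b_t$.

Each of these sums consists of conditionally independent contributions from other blocks, and a block at distance $m$ contributes at most $K^2c_m/\epsilon$. Moreover, $\sum_mc_m^2\le(I+1)/\Omega$. There are $I+2$ sums per day, so (5) bounds their total standard deviation by $\epsilon$ per day. Lemma 4 gives a policy that uses lead times at most $k'$ and earns $V_T/T-O(\epsilon)$ per day. Let $T\to\infty$. □

In particular, if all weights are at least $1/K$, a window of $KW$ days suffices. With small weights, the remaining window can still be arbitrarily long.

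## 6 Approximation Scheme

By Proposition 5, we may assume that $G(\tau)\le W$. For $j\ge KW$, we have $Kg_j<1$, and hence

$$v_j\le Kg_j\le\frac{KW}{j},\qquad \sum_{j\ge KW}v_j\le KW. \tag{6}$$

We use a block length $B$ and a power of two $M\ge KW$. In this section, a quantity is *bounded* if it is at most a computable function of $K,\epsilon,W$ and $B$. The bound may not depend on $M$, $\tau$ or the other data. Each result below holds once $M$ exceeds a bounded threshold. Let $M(B)$ be a power of two that exceeds all of these thresholds.

To select $B$, set $L_1=KW$ and $L_{i+1}=M(L_i/\epsilon)L_i/\epsilon$. By (6), one of the first $KW/\epsilon$ intervals $[L_i,L_{i+1})$ has total weight at most $\epsilon$. For this interval, set $L=L_i$, $B=L/\epsilon$ and $M=M(B)$. Then $B$ and $M$ are at most functions of $K$ and $\epsilon$, and

$$\sum_{L\le j<MB}v_j\le\epsilon. \tag{7}$$

Let $N$ be the least power of two with $N\ge M(\tau+1)$, and let $T=NB$. We call a pair *far* if its lead time is at least $MB$.

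### 6.1 Reformulation as a Flow Program

The next lemma shows that boundedly many plans suffice. Its proof is in Appendix A.1.

**Lemma 6.** *One can construct a design whose $P$ classes partition the far pairs, and a set $\Gamma$ of deterministic plans, with the following properties. The numbers $P$ and $|\Gamma|$ are bounded. Each plan has orders at most one and boundedly many possible interfaces. For every local rule $\sigma$ using only inner and far pairs, some mixture $\gamma$ of plans in $\Gamma$ satisfies $R(\gamma)\ge R(\sigma)-\epsilon$ and can be coupled with $\sigma$ so that*

$$\mathbb E\|Z^\gamma-Z^\sigma\|_1\le\frac{\epsilon}{KW}.$$

Given an interface law for every block, define the *shortfall*

$$\Delta=\sup_{\alpha,\beta}\Big\{\sum_q\mathbb E[y_q\alpha_q]-\sum_t\mathbb E[b_t\beta_t]-\sum_{t,q}v_{tq}\,\mathbb E[w_t(1-\beta_t)]\,\mathbb E[\alpha_q]\Big\}. \tag{8}$$

Here $\alpha_q$ and $\beta_t$ are $[0,1]$-valued random variables, jointly distributed with the interfaces of their blocks. Optimizing them in turn shows that $\alpha_q$ can be taken to be a function of $y_q$, and $\beta_t$ a function of $(b_t,w_t)$. Using the same variables for two coupled collections of interfaces, we obtain from (6) that

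$$|\Delta(Z)-\Delta(Z')|\le KW\sum_n\mathbb E\|Z_n-Z'_n\|_1. \tag{9}$$

For finitely supported interfaces, (8) is a minimum cut formula. Create a node $(t,b,w)$ with supply $b\,\mathbb P\{b_t=b,w_t=w\}$ and a node $(q,y)$ with demand $y\,\mathbb P\{y_q=y\}$. Join them by an arc of capacity

$$v_{tq}\,w\,\mathbb P\{b_t=b,w_t=w\}\,\mathbb P\{y_q=y\}.$$

By the max-flow min-cut theorem, $\Delta$ is the total demand minus the maximum flow. Our reformulation is

$$\max_{\gamma\in\Gamma^N}\;F(\gamma),\qquad F(\gamma)=\sum_nR(\gamma_n)-\Delta(Z^{\gamma_1},\ldots,Z^{\gamma_N}). \tag{10}$$

The next proposition converts any solution of (10) into a policy.

**Proposition 7.** *For every $\gamma\in\Gamma^N$, one can compute a season policy with expected profit at least $F(\gamma)-\epsilon N$.*

*Proof.* Compute a maximum flow. Define $x_{tq}(b,w,y)$ as the flow on the corresponding arc divided by the two probabilities in its capacity. Then $x_{tq}\le v_{tq}w_t$.

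Conditional on the block of $t$, the mean of $\sum_qx_{tq}$ is at most $b_t$. Conditional on the block of $q$, the mean of $\sum_tx_{tq}$ is at most $y_q$. The expected deficiencies in the latter inequalities add up to $\Delta$.

By (6), each other block contributes at most $\lambda B\cdot KW/(MB)\le K^2W/M$ to either sum. These contributions are conditionally independent and nonnegative, with total mean at most $K$. Each conditional variance is therefore at most $K^3W/M$. Lemma 4 gives an expected profit of at least $F(\gamma)-N(P+B)\sqrt{K^3W/M}$, which suffices for large $M$. □

### 6.2 Hierarchical Approximation

We next simplify the interactions in (8). For a position $i$ within a block and a class $p$, let $A^{ip}(m,n)=v_{tq}$, where $t$ is period $i$ of block $m$ and $q=(n,p)$. This gives $BP$ matrices of size $N\times N$. Their entries vanish unless $n-m\ge M$, and (6) gives $A^{ip}(m,n)\le Kg_{n-m}$.

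A *cell of level $\ell$* is a dyadic interval of $2^\ell$ blocks. We write $m\sim_\ell n$ if $m$ and $n$ lie in the same such cell. The cut norm is $\|A\|_\square=\max_{x,y\in[0,1]^N}|x^\top Ay|$. The next lemma, proved in Appendix A.2, replaces all dyadic scales by boundedly many.

**Lemma 8.** *Let $\eta=\epsilon/(KBP)$. In polynomial time, up to a bounded factor, one can compute a labeling $\chi$ of the blocks with labels from a set $\mathcal L$, levels $\log_2M=\ell_1<\cdots<\ell_D\le\log_2N$, and nonnegative tables $H_k^{ip}$ such that the matrices*

$$\hat A^{ip}(m,n)=\sum_{k=1}^D2^{-\ell_k}\,\mathbf 1(m\sim_{\ell_k}n)\,H_k^{ip}(\chi(m),\chi(n)) \tag{11}$$

*satisfy $\|A^{ip}-\hat A^{ip}\|_\square\le\eta N$. The numbers $|\mathcal L|$ and $D$ and all table entries are bounded.*

If there are no far pairs, we take all matrices to be zero and use one label and one level. Let $\hat\Delta$ and $\hat F$ be obtained by replacing $A$ with $\hat A$ in (8) and (10). Since $w_t\le K$,

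$$|\Delta-\hat\Delta|\le\epsilon N. \tag{12}$$

A *group* consists of the blocks that share a label and a cell of level $\ell_1$. There are at most $|\mathcal L|N/M$ groups.

For finitely supported interfaces, $\hat\Delta$ depends only on the sum of the interface laws within each group. Indeed, blocks in a group have identical rows and columns in (11). For each interface value $z$, we may replace their functions $\alpha(z)$ and $\beta(z)$ by the averages weighted by $\mathbb P\{Z_n=z\}$, without changing the expression in (8).

### 6.3 Performance Guarantee

An optimal policy can coordinate all blocks after every booking and cancellation. The next proposition shows that (10) nevertheless captures almost all of its profit.

**Proposition 9.** *We have $\max_{\gamma\in\Gamma^N}F(\gamma)\ge V_T-O(\epsilon T)$.*

*Proof.* Take an optimal season policy. Discard lead times in $[L,MB)$ and pairs with lead time below $L$ that cross a block boundary. By (7) and $L=\epsilon B$, the loss is at most $2K\epsilon T$. Only inner and far pairs remain.

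Let $Z_n$ be the random interface of block $n$. Along any trajectory, the realized far intensities form a flow that meets all realized orders. The realized interfaces $z_n$, regarded as deterministic, therefore satisfy

$$\Delta(z_1,\ldots,z_N)=0. \tag{13}$$

*Conditioning on group histograms.* Round $Z_n$ to a vector $\tilde Z_n$ in a fixed set $\mathcal Z$ of bounded size, with $\|Z_n-\tilde Z_n\|_1\le\epsilon/(KW)$. Let $S$ list the histogram of these vectors in every group. Its entropy satisfies

$$H(S)\le N\,|\mathcal L|\,|\mathcal Z|\,\frac{\log(M+1)}{M}. \tag{14}$$

Conditional on $S=s$, the sum of the laws of $\tilde Z_n$ in a group is exactly the histogram specified by $s$. The conditional laws thus have the same value of $\hat\Delta$ as the rounded interfaces of any trajectory with $S=s$. Applying (9) and (12) twice each, together with (13), gives

$$\Delta\big(\mathrm{Law}(Z_1\mid s),\ldots,\mathrm{Law}(Z_N\mid s)\big)\le4\epsilon N. \tag{15}$$

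*Restoring the true transition laws.* Conditioning on $S$ reveals information about the future, so these conditional laws need not come from local rules. Let $\sigma_n^s$ be the local rule that draws each action from its conditional law given the local history and $S=s$. On histories where that law is undefined, it uses zero intensities and reserves. Let $\delta_n(s)$ be the total variation distance between the local history generated by $\sigma_n^s$ and the original local history conditional on $S=s$.

Let $O_{tn}$ be the bookings and cancellations of block $n$ in period $t$. Let $\mathcal H_{tn}$ be the preceding local history, including the action in period $t$. Order the outcomes lexicographically in $(t,n)$. Let $\mathcal F_{tn}$ contain everything preceding $O_{tn}$, including all actions in period $t$.

The two laws being compared have the same action kernels. By the chain rule, their relative entropy, averaged over $S$, is $\sum_tI(O_{tn};S\mid\mathcal H_{tn})$. Given $\mathcal H_{tn}$, the outcome $O_{tn}$ is independent of $\mathcal F_{tn}$. Consequently,

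$$I(O_{tn};S\mid\mathcal H_{tn})\le I(O_{tn};S,\mathcal F_{tn}\mid\mathcal H_{tn})=I(O_{tn};S\mid\mathcal F_{tn}).$$

The terms on the right sum over $(t,n)$ to at most $H(S)$. Pinsker's and Jensen's inequalities now give

$$\mathbb E\sum_n\delta_n(S)\le\sqrt{NH(S)/2}. \tag{16}$$

The expression inside the right-hand expectation in (2), summed over a block, is a bounded function of its local history. The interface is also bounded. By (9) and (15), there is a bounded $\Lambda$ such that

$$\mathbb E\Big\{\sum_nR(\sigma_n^S)-\Delta(Z^{\sigma_1^S},\ldots,Z^{\sigma_N^S})\Big\}\ge V_T-O(\epsilon T)-\Lambda\,\mathbb E\sum_n\delta_n(S).$$

For large $M$, (14) and (16) bound the last term by $\epsilon N$. Fix a value $s$ for which the expression in braces is at least its mean.

*Passing to deterministic plans.* By Lemma 6 and (9), replacing each $\sigma_n^s$ with a mixture of plans loses at most $2\epsilon N$. Within a group, $\hat F$ depends only on the total weight assigned to each plan. We can preserve these totals while making all but at most $|\Gamma|$ blocks of the group deterministic. Assign arbitrary plans to the remaining blocks. Each such change has a bounded effect on $F$, and there are at most $|\Gamma||\mathcal L|N/M$ of them. For large $M$, this step and the two applications of (12) lose $O(\epsilon N)$. □

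### 6.4 Solving the Flow Program

It remains to optimize over the exponentially many assignments in (10).

**Proposition 10.** *One can find $\gamma\in\Gamma^N$ with $F(\gamma)\ge\max F-3\epsilon N$ by solving polynomially many assignment and maximum flow problems, up to a bounded factor.*

*Proof.* The cells of levels $\ell_1,\ldots,\ell_D$, together with a root, form a tree of bounded depth whose leaves are the blocks. Nodes at the same depth have equally many children. Formula (11) defines $\hat F(\chi',\gamma)$ for any labeling $\chi'$. We regard $(\chi',\gamma)$ as a word over $\mathcal L\times\Gamma$.

The function $\hat F$ is invariant under tree automorphisms. Changing one letter changes it by at most a bounded amount $\Lambda$, because the matrices in (11) have bounded row and column sums. Let $\xi=\epsilon/(2\Lambda)$.

We construct a list of boundedly many words such that every word, after an automorphism, differs from a listed word in at most $\xi N$ positions. At a leaf, list all letters. Suppose that a node has $c$ children and that $\mathcal N$ is the list for each child. Up to permutation, an assignment of listed words to the children is specified by its counts. Keep the count vectors in which every count except the first is a multiple of $\lceil\xi'c/|\mathcal N|\rceil$, where $\xi'=\xi/(D+1)$. There are at most $(|\mathcal N|/\xi'+1)^{|\mathcal N|}$ such vectors. Rounding to one of them changes at most $\xi'c$ children. Induction over the depth gives the required list.

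For each listed word $(\chi',\gamma')$, find an automorphism that minimizes the number of positions where the permuted $\chi'$ differs from the actual labeling $\chi$. This can be done from the leaves upward, by solving an assignment problem for every two nodes at the same depth. Apply this automorphism to $\gamma'$ and evaluate $F$ by maximum flow. Return the best candidate.

Let $\gamma^*$ maximize $F$. Some listed word is within distance $\xi N$ of a permutation of $(\chi,\gamma^*)$. For this word, the automorphism that we find mismatches at most $\xi N$ labels. The resulting candidate $\gamma$ satisfies $\hat F(\chi,\gamma)\ge\hat F(\chi,\gamma^*)-2\Lambda\xi N$. Now apply (12) twice. □

*Proof of Proposition 2.* Shorten the window by Proposition 5, and compute $\gamma$ by Proposition 10. Repeat the season policy of Proposition 7, and set $\hat V=(F(\gamma)-\epsilon N)/T$. The policy earns at least $\hat V$ per day. Proposition 9 gives $\hat V\ge V_T/T-O(\epsilon)$. Since $\lambda\tau/T\le K/M$, Lemma 3 gives $\hat V\ge V^*-O(\epsilon)$. Finally, $N\le2M(\tau+1)$, and all bounded quantities are at most functions of $K$ and $\epsilon$. This gives the stated time for computing the policy and for executing it. □

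## 7 Conclusion

Under (A1)–(A3), the dynamic appointment scheduling problem can be solved to any fixed accuracy per request in polynomial time, for every clinic size and window length. With attendance probabilities bounded away from zero, the guarantee is multiplicative. The proof also describes near-optimal policies for small clinics. They offer a bounded total weight of days, control short blocks adaptively, and share demand between blocks according to a precomputed flow.

Several questions remain. Our function $f$ involves iterated exponentials, and we do not know whether a fully polynomial scheme exists. We also do not know whether (A2) can be removed. Without it, many small weights can lie on an arbitrary sparse set of lead times, and both Proposition 5 and Lemma 8 lose the structure that they use. Extensions to mixtures of logit models would be of interest as well.

## A Appendix: Omitted Proofs

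### A.1 Proof of Lemma 6

Give each far pair the cap $\lambda v_{d-t}$. By (6), the caps in a block sum to at most $Y=K^2WB$. The caps in one period sum to at most $K^2W/M$.

*The design.* Fix a small $\delta\le1$. For large $M$, we can partition the negative periods into at most $2Y/\delta+1$ stages, each with total cap at most $\delta$. Let $J$ be the total number of stages, including the inner ones.

Round all revenues $\bar s_{d-t}$ and stage cancellation probabilities down to multiples of $\zeta$. Group far pairs by their day, stage and rounded values, and use these rounded values as the nominal ones. The number $P$ of classes is at most $JB(1/\zeta+1)^{J+1}$. Orders, inner intensities and reserves will be multiples of a third parameter $\zeta'$.

*Simulating a local rule.* The plan maintains a simulated history of $\sigma$. At the start of a stage before period 0, it draws the randomization of $\sigma$ for that stage. It computes the intensities $a^\circ_{td}$ that $\sigma$ would use if no booking or cancellation occurred in the stage. For each class, it orders the sum of these intensities, rounded down to a multiple of $\zeta'$.

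After observing the stage, the plan adds fictitious bookings to make up for the rounding. It assigns each booking to a pair in its class with probability proportional to $a^\circ_{td}$. The counts for the pairs are then independent $\mathsf{Pois}(a^\circ_{td})$ variables. Observed cancellations are attributed uniformly at random to the plan's active bookings in the class.

If a booking of the plan survives a stage with true and nominal probabilities $h$ and $\hat h$, the simulation cancels it with probability $(h-\hat h)/(1-\hat h)$. Each simulated cancellation is assigned a period according to the true conditional law. Fictitious bookings follow the true law throughout.

The plan now replays $\sigma$ with these outcomes through the first period of the stage in which a booking or cancellation occurs. For the rest of the stage, it draws new fictitious bookings at the intensities that $\sigma$ actually chooses. Its own bookings assigned to those later periods are left out of the simulation.

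In a period $t\ge0$, the plan rounds down the inner intensities and reserve chosen by $\sigma$. This preserves (3). It supplies the missing simulated bookings fictitiously. The simulated history therefore has exactly the law of $\sigma$.

*The errors.* The simulation contains at most $Y$ far bookings in expectation, and each causes at most two events. Hence the expected number of stages before period 0 that contain an event is at most $2Y$. In such a stage, the actual intensities differ from $a^\circ$ by at most $\delta$ in total, and at most $\delta$ bookings are left out in expectation. It follows that

$$\mathbb E\|Z^\gamma-Z^\sigma\|_1\le2\delta Y+P\zeta'+2B(B+1)\zeta'.$$

The expected revenue loss is at most $\zeta Y+2\delta Y+P\zeta'+B^2\zeta'$. A retained booking of the plan is absent from the simulation only if it was left out or received an additional simulated cancellation. The expected number of such bookings is at most $2\delta Y+J\zeta Y$. Choosing $\delta$, then $\zeta$, and then $\zeta'$ makes all these errors as small as required.

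Finally, stop the plan, by using only zero actions, once it has received more than $m$ bookings. This happens with probability at most $(Y+KB)/m$. The interface and the right-hand expression in (2), with nominal parameters, are bounded. A bounded $m$ therefore makes the additional error as small as required.

Let $\Gamma$ contain all deterministic plans with actions on the grid, orders at most one, and this stopping rule. There are boundedly many, and their profits and interface laws are computable from Poisson and binomial probabilities. Fixing the internal randomness of the constructed plan gives an element of $\Gamma$. □

### A.2 Proof of Lemma 8

Write $A^u$, for $u=1,\ldots,U=BP$, for the matrices. We obtain an error of $4\eta N$; running the construction with $\eta/4$ proves the lemma.

*Separating scales.* Choose a bounded positive integer $c$ with $2^{1-c}KW\le\eta$, and assume that $M\ge2^c$. Assign an entry with $2^a\le n-m<2^{a+1}$ to level $\ell=a+c$. For nonzero entries, this level lies between $\log_2M$ and $\log_2N$.

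Delete the entry unless $m\sim_\ell n$. At each distance, at most $2^{1-c}N$ entries are deleted, so the deleted mass is at most $\eta N$. What remains is $\sum_\ell A^u_\ell$, where $A^u_\ell$ is supported within cells of level $\ell$. Its entries are at most $\mu_\ell2^{-\ell}$, where $\mu_\ell=2^\ell Kg_{2^{\ell-c}}$. Monotonicity of $g$ gives

$$\sum_\ell\mu_\ell\le\mu:=2^{c+1}KW.$$

*One labeling for all scales.* Given a labeling, let $\Pi_\ell$ average a vector over the blocks that share a label and a cell of level $\ell$. Define

$$\mathcal E=\sum_u\sum_{\ell:\,\mu_\ell>0}\frac{2^\ell}{\mu_\ell}\|\Pi_\ell A^u_\ell\Pi_\ell\|_F^2\le U\mu N.$$

Alon and Naor (2006) give an absolute constant $c_0>0$ and a deterministic polynomial-time algorithm with the following guarantee. For any matrix $A$, it finds sets $S_1,S_2$ with $|\mathbf 1_{S_1}^\top A\mathbf 1_{S_2}|\ge c_0\|A\|_\square$.

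Start with one label, and apply this algorithm to $\sum_\ell(A^u_\ell-\Pi_\ell A^u_\ell\Pi_\ell)$ for each $u$. If it finds a discrepancy above $c_0\eta N$, refine the labels by membership in $S_1$ and $S_2$. Let $Q_\ell$ be the resulting change in $\Pi_\ell A^u_\ell\Pi_\ell$. It has at most $N2^\ell$ nonzero entries, and the refined projections fix both indicator vectors. By Cauchy–Schwarz,

$$c_0\eta N<\sum_\ell\sqrt{N2^\ell}\,\|Q_\ell\|_F\le\sqrt{\mu N}\Big(\sum_\ell\frac{2^\ell}{\mu_\ell}\|Q_\ell\|_F^2\Big)^{1/2}.$$

By orthogonality, $\mathcal E$ increases by at least $c_0^2\eta^2N/\mu$. The process therefore stops after boundedly many refinements. We obtain a bounded label set $\mathcal L_0$ and an additional cut norm error of at most $\eta N$.

*Merging scales.* Let $E_\ell$ average over cells of level $\ell$. For $x\in[0,1]^N$, let $x_a$ be its restriction to blocks with label $a$. For all $x,y\in[0,1]^N$, we can write

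$$x^\top\sum_\ell\Pi_\ell A^u_\ell\Pi_\ell\,y=\sum_{a,b\in\mathcal L_0}\sum_\ell\mu_\ell\sum_m\omega^u_\ell(m;a,b)\,(E_\ell x_a)(m)\,(E_\ell y_b)(m). \tag{17}$$

Here $\omega^u_\ell\in[0,1]$ is constant in $m$ on each cell of level $\ell$.

Starting at $\ell_1=\log_2M$, divide the levels greedily into consecutive bands. In each band, the weights $\mu_\ell$ of all levels other than the first should sum to at most $\zeta$. There are $D\le\mu/\zeta+1$ bands. Let $\ell_k$ be the first level of band $k$, and set $\ell_{D+1}=\log_2N$.

For $z\in[0,1]^N$, let $e_k=\|(E_{\ell_k}-E_{\ell_{k+1}})z\|_2^2$. Orthogonality of martingale increments gives $\sum_ke_k\le N$. It also gives $\|(E_{\ell_k}-E_\ell)z\|_2^2\le e_k$ for $\ell$ in band $k$. Hence

$$\sum_k\sum_{\ell\text{ in band }k}\mu_\ell\|(E_{\ell_k}-E_\ell)z\|_1\le\sqrt{\mu N}\Big(\zeta\sum_ke_k\Big)^{1/2}\le N\sqrt{\mu\zeta}.$$

Replacing each $E_\ell$ in (17) by the first averaging operator of its band thus changes the value by at most $2|\mathcal L_0|^2N\sqrt{\mu\zeta}$. Choose $\zeta$ so that this is at most $\eta N$.

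For each band $k$, the coefficient $\sum_{\ell\text{ in band }k}\mu_\ell\omega^u_\ell(m;a,b)$ lies in $[0,\mu]$ and is constant on cells of level $\ell_k$. Round it down to a multiple of $\eta/D$, which costs at most $\eta N$ in total. Append all rounded coefficients at $m$ to the label of $m$. The label set remains bounded, and the resulting matrices have the form (11). □

### A.3 Proof of Theorem 1

For an intensity vector $a$, indexed by lead time and satisfying (1), define its load and fluid value by

$$\mu(a)=\sum_j\bar r_ja_j,\qquad \Phi(a)=\sum_j\bar s_ja_j-\theta[\mu(a)-C]^+.$$

The static policy that always uses $a$ earns $\Phi(a)-\theta\psi(\mu(a))$, where $\psi(\mu)=\mathbb E[\mathsf{Pois}(\mu)-C]^+-[\mu-C]^+$. We have

$$\psi(\mu)\le\min\{\sqrt\mu/2,\ \mu^2/C\},\qquad \psi(\mu)\le4C/\mu\quad\text{if }\mu\ge2C. \tag{18}$$

The first bound follows from the Poisson variance. The second follows from $\mathbb E[\mathsf{Pois}(\mu)-C]^+\le\mu\,\mathbb P\{\mathsf{Pois}(\mu)\ge C\}\le\mu^2/C$. The third is Chebyshev's inequality applied to $\psi(\mu)=\mathbb E[C-\mathsf{Pois}(\mu)]^+$.

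Let $\rho$ be the average intensity vector of an optimal season policy. It satisfies (1), and Jensen's inequality gives $\Phi(\rho)\ge V_T/T$. Thus $\max\Phi\ge V^*$, which is Lemma 4 of Feldman et al. (2014).

**Part (a).** Maximize $\Phi$ by linear programming. By (18), the resulting static policy loses at most $\kappa\min\{\sqrt\lambda/2,\lambda^2/C\}$. This is at most $\epsilon\lambda$ unless

$$\epsilon/\kappa\le\lambda\le\kappa^2/\epsilon^2\qquad\text{and}\qquad C\le\kappa\lambda/\epsilon.$$

In that case, the instance is $K$-small for some $K$ depending only on $\kappa$ and $\epsilon$. Apply Proposition 2 with accuracy $\epsilon^2/\kappa$.

**Part (b).** Take any feasible vector with load $\mu$, and scale it to load $x=\min\{\mu,C\}/(2\kappa^2)$. The resulting static policy earns at least $x/\kappa-\kappa x^2/C\ge x/(2\kappa)$. Hence

$$V^*\ge\frac{\min\{\mu,C\}}{4\kappa^3}. \tag{19}$$

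Set $\xi=\epsilon/(4\kappa^4)$. If $\mu\le\xi C$ or $\mu\ge4/\xi^2$, then (18) and (19) give $\theta\psi(\mu)\le\theta\xi\min\{\mu,C\}\le\epsilon V^*$.

Maximize $\Phi$ over each of these two load ranges, when it is feasible. This gives up to two static candidates, each with the certified value $\Phi(a)-\theta\xi\min\{\mu(a),C\}$. Fix $T$ with $V_T/T\ge(1-\epsilon)V^*$. If $\mu(\rho)$ lies in either range, one certified value is at least $(1-2\epsilon)V^*$.

Otherwise,

$$C\le4/\xi^3,\qquad V^*\ge\xi/(4\kappa^3),\qquad \sum_j\rho_j\le\bar m:=4\kappa/\xi^2.$$

It remains to reduce $\lambda$. Set $\eta=\epsilon\xi/(4\kappa^3)\le\epsilon V^*$ and $\zeta=\eta/\bar m$. Choose $A\ge\bar m/\zeta$ such that $\kappa\,\mathbb E[C-\mathsf{Pois}(A/\kappa)]^+\le\eta$ for all $C\le4/\xi^3$. Define

$$\lambda'=\frac{(A+2\bar m)\bar m}{\zeta\eta}.$$

These constants depend only on $\kappa$ and $\epsilon$. If $\lambda\le\lambda'$, use Proposition 2 directly, with accuracy $\eta$.

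If $\lambda>\lambda'$, consider the instance with demand $\lambda'$ and weights $v'_j=v_j\lambda/\lambda'$. It satisfies (A1)–(A3), and its feasible intensities are feasible in the original instance. We claim that its optimal value is at least $V_T/T-4\eta$.

As in Section 4.1, extract a rule for a uniformly random day of the season. This rule earns $V_T/T$, and its intensities satisfy $a_j\le\lambda v_j$ and $\mathbb Ea_j=\rho_j$. Replace them by

$$a'_j=\min\{a_j,A\}+\mathbb E[a_j-A]^+.$$

To run the original rule, simulate the bookings removed by the cap and hide the bookings added by the constant term. The linear part of (2) is unchanged. If the cap never binds, the retained count does not decrease. The first time it binds, that batch alone yields a Poisson number of retained bookings with mean at least $A/\kappa$. The expected loss is therefore at most $\eta$. Also $a'_j\le A+\bar m$ and $a'_j\le(1+\zeta)\lambda v_j$, because the constant term is positive only if $\lambda v_j>A$.

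Run independent copies of this rule for all days. The total intensity $\Sigma$ in a period is a sum of independent terms, with

$$\mathbb E\Sigma\le\bar m,\qquad \mathbb E\Sigma^2\le(A+2\bar m)\bar m.$$

Discard everything in periods with $\Sigma>\zeta\lambda'$, losing at most $\mathbb E\Sigma^2/(\zeta\lambda')\le\eta$ per period. Multiply the remaining intensities by $(1-\zeta)/(1+\zeta)$, losing at most $2\zeta\bar m=2\eta$. They now sum to at most $\zeta\lambda'$, and each is at most $v'_j(1-\zeta)\lambda'$. They satisfy (1) in the new instance, which proves the claim.

Whenever $C\le4/\xi^3$, the algorithm applies Proposition 2 with accuracy $\eta$ to the instance with demand $\min\{\lambda,\lambda'\}$. It returns whichever candidate, static or dynamic, has the largest certified value. In every case, that value is at least $(1-6\epsilon)V^*$. Rescaling $\epsilon$ completes the proof. □
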